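# Reachability of Communicating Timed Processes with Regular Channel Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider timed automata that communicate over unbounded perfect FIFO channels and may branch on regular properties of their incident channels. A test reads the finite tags of the pending messages, may be made by a sender or a receiver, and may involve several channels at once. On designated channels, the age of a message may also be compared with constants. For every topology and every assignment of tests to processes, we determine whether reachability is decidable. The tests induce a computable relation on channels, and the problem is decidable if, and only if, the topology is a polyforest and this relation is total on each weakly-connected component. The frontier is the same in discrete and dense time. It generalizes the known frontier for emptiness tests, and it admits components with arbitrarily many tested channels. When the decidable topology is part of the input, the problem is Ackermann-complete.

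## 1 Introduction

Finite automata connected by unbounded FIFO channels can simulate Turing machines [4]. Whether a given network has this power depends on its shape: reachability is decidable exactly on *polyforests*, the topologies without undirected cycles [14,11]. When the processes are *timed automata* [2], the common flow of time is a second means of coordination, and it matters what a process can see of its channels [10].

Clemente, Herbreteau, Stainer and Sutre [6] studied one such observation, the test by a receiver that a channel is empty. They proved that, in discrete time, reachability is decidable exactly on polyforests with at most one testable channel per weakly-connected component. They conjectured the same for dense time. Clemente [5] later gave a frontier of the same shape, in dense time, for bounds on the ages of messages.

These results do not cover a sender that reacts to its backlog, a server that polls its inputs by priority, or a receiver that searches its queue for an abort message. We classify all observations of this kind. Each process is assigned a finite set of *regular tests* on its incident channels, and may branch on their outcome. Tests read a finite tag of each message, and messages may carry a further payload.

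*The frontier.* A test *senses* a channel $c$ if one more message at the far end of $c$ would change its outcome. Write $d\preceq c$ if the length of $d$ is bounded over all channel contents at which $c$ is sensed. Age constraints on $c$ count as an emptiness test on $c$. Our main result, Theorem 2, holds in both discrete and dense time:

> Reachability is decidable if, and only if, the topology is a polyforest and any two channels $c,d$ of the same component, equal or not, satisfy $c\preceq d$ or $d\preceq c$.

For emptiness tests this is the condition of [6]. In general, however, the number of tested channels is not what matters. A process may test all its channels, provided that the tests are nested in the sense of $\preceq$. On the other hand, testing the parity of the length of a single channel already gives undecidability.

*Dense time: Communicating timed automata.* For decidability, we let receivers run ahead of senders and keep a bounded *window* of each channel. The window is at once a prefix of what the receiver sees and a suffix of what the sender sees. Totality of $\preceq$ then turns the tests into nested zero tests on counters. The construction also supports, on every channel, one-sided conditions with unbounded look-ahead, such as waiting until an abort is pending.

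*Discrete time: Communicating tick automata.* We simulate two-counter machines both when $c\not\preceq c$ and when two channels are incomparable. The second simulation also shows that, on every decidable polytree, our reduction to counter automata has a converse with the same counters and zero tests.

*Related work.* Running receivers ahead of senders and counting the difference is an idea of [10,6], and local time for timed automata appears in [3]. From [6] we also take the sequential treatment of components. Our handling of fractional parts follows [2,5]. Message ages were studied in discrete time in [1] and in dense time in [5]. The latter notes that ages can simulate emptiness tests, so we claim no priority for the conjecture of [6], although it is a special case of our theorem. We omit the modular and fractional constraints of [5], and also its diagonal constraints (see Remark 1). Jančar, Karandikar and Schnoebelen [9] studied regular tests for a fixed untimed architecture with one perfect and one lossy channel.

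*Outline.* Sec. 2 defines the model and the relation $\preceq$. Sec. 3 gives the lower bounds. Sec. 4 gives the decision procedure and the classification, and Sec. 5 concludes. The constructions are proved correct in the appendix.

## 2 Communicating Timed Processes with Tests

A *topology* is a tuple $\mathcal T=\langle P,C,H,\Gamma,(\Phi_p)_{p\in P}\rangle$. Here $P$ is a finite set of processes, and $C\subseteq P\times P$ is a set of channels, where $(p,q)$ has sender $p$ and receiver $q$. The channels in $H\subseteq C$ are *timed*, and $\Gamma$ is a nonempty finite set of *tags*. A *valuation* is a map $w:C\to\Gamma^*$. Each $\Phi_p$ is a finite set of *tests*, i.e., Boolean combinations of conditions $w(c)\in L$, with $c$ incident to $p$ and $L\subseteq\Gamma^*$ regular.

The topology is a *polyforest* if the undirected multigraph underlying $\langle P,C\rangle$ has no cycle, and a *polytree* if it is also connected. *Component* always means weakly-connected component.

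**Definition 1.** A *system of communicating timed automata* over $\mathcal T$ consists of a message alphabet $\Gamma\times D$, for some finite set $D$ of *payloads*, and one timed automaton per process. The automaton of $p$ has private clocks, finitely many locations, some of them initial or final, and finitely many rules. A rule has a guard comparing clocks with integers, a set of clocks to reset, and one of the following actions:

- an internal action;
- a transmission $c!m$ on an outgoing channel;
- a reception $c?(m,J)$ on an incoming channel, where $J$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, and $J=[0,\infty)$ unless $c\in H$;
- a test $\varphi\,{==}\,b$, with $\varphi\in\Phi_p$ and $b\in\{0,1\}$.

Channels hold sequences of messages, each with an age. A delay adds the same real number to all clocks and ages. Rules are instantaneous and fire one at a time. A transmission appends $m$ with age $0$. A reception removes the first message, which must be $m$ and have its age in $J$. A test is enabled if $\varphi(w)=b$, where $w$ lists the tags currently in the channels.

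A *run* leads from initial to final locations, with all clocks zero and all channels empty at both ends. The *reachability problem* over $\mathcal T$ asks whether a given system has a run.

A *system of communicating tick automata* has no clocks. Instead, time advances by one unit when all processes take a tick rule together. As in [6], this is a special case of dense time. Give each process a clock $u$, guard its tick rules by $u=1$ and let them reset $u$, and guard its other rules by $u=0$. In a run, every process then ticks once at each positive integer date, before its other actions, and these ticks can be moved to the beginning of the date.

We also consider an optional extension. An *await* of $p$ consists of an incident channel $c$ and a regular language $U$. It is enabled if $w(c)$ has a prefix in $U$ (when $p$ is the receiver), or a suffix in $U$ (when $p$ is the sender). Awaits have no negated form, and the topology does not restrict them. Systems have no awaits unless we say so.

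*Comparing channels.* Let $\mathcal T$ be a polyforest, and let $c$ be incident to $p$. Adding a tag $a$ at the *far end* of $c$ replaces $w(c)$ by $w(c)a$ if $p$ is the receiver, and by $a\,w(c)$ if $p$ is the sender. A *$p$-extension* of $w$ results from zero or more such additions to channels incident to $p$. A test $\varphi\in\Phi_p$ *senses $c$ at $w$* if adding some tag at the far end of $c$ changes $\varphi(w)$. Let $\mathrm{Sens}(c)$ be the set of valuations at which some test of an endpoint of $c$ senses $c$.

**Definition 2.** We write $d\preceq c$ if the set $\{|w(d)| : w\in\mathrm{Sens}(c)\}$ is finite and, in case $c$ is timed, $d=c$. The relation is *total* on a component if all its channels $c,d$, including $c=d$, satisfy $c\preceq d$ or $d\preceq c$.

Regular languages are closed under quotients and Boolean operations, so $\mathrm{Sens}(c)$ is effectively a finite union of products of regular languages. Hence we can compute $\preceq$, as well as an integer $k\ge1$ exceeding all members of the finite sets in Definition 2. We fix this $k$. Then:

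- **(F1)** If $d\preceq c$ and $|w(d)|\ge k$, no test senses $c$ at $w$.
- **(F2)** If $d\preceq c$ and a test of $p$ senses $c$ somewhere, then $d$ is incident to $p$. Otherwise $w(d)$ could be lengthened at will.

Call $c$ *observed* if it is timed or $\mathrm{Sens}(c)\ne\emptyset$. Let $Z(c)$ be the set of channels $d\preceq c$ in the component of $c$.

**Lemma 1.** *The relation $\preceq$ is transitive. Thus, on a component where it is total, the sets $Z(c)$ form a chain under inclusion.*

*Proof.* Let $e\preceq d\preceq c$. We may assume $d\notin\{c,e\}$, so $c$ is not timed. Suppose that $\varphi\in\Phi_p$ senses $c$ at some $w$ with $|w(e)|\ge k$. Let $w'$ be the witnessing extension, so that $\varphi(w)\neq\varphi(w')$. By (F2), $d$ is incident to $p$. Add the same $k$ tags, one by one, at the far end of $d$ in both $w$ and $w'$. Since $e\preceq d$, (F1) shows that neither value of $\varphi$ changes. So $\varphi$ senses $c$ while $d$ has at least $k$ tags, contradicting (F1). Hence $e\preceq c$. ∎

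*Example 1.* In each case below, the component has no other tests and no timed channels.

1. Receivers test each channel of a set $E$ for emptiness. Then $d\preceq c$ iff $c\notin E$ or $d=c$. Totality means $|E|\le1$, as in [6].
2. A server with inputs $c_1,\dots,c_n$ has the $n$ tests "$c_1,\dots,c_i$ are all empty". Then $c_i\preceq c_j$ iff $i\le j$, and $\preceq$ is total.
3. A process tests whether its incident channels together hold at most ten messages. Again $\preceq$ is total.
4. An endpoint of $c$ tests whether $|w(c)|$ is even or, for $|\Gamma|\geq 2$, whether a given tag occurs in $w(c)$. Then $c\not\preceq c$.

## 3 Undecidability of communicating tick automata

A *counter automaton* has a finite control and counters over $\mathbb N$. It can increment a counter, decrement a counter, or test that all counters of a given set are zero. Its runs lead from an initial to a final state, with all counters zero at both ends.

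In this section, time is divided into *periods* of $N$ ticks, whose instants are the *slots* $0,\dots,N-1$. Every process counts ticks modulo $N$. To *watch slot $s$* with a test $\varphi$, a process evaluates $\varphi$ in slots $s-1$ and $s+1$, and blocks unless the outcomes differ. Nothing will ever be sent or received in slots $s\pm1$. A successful watch therefore proves that some channel was modified in slot $s$ of the current period.

*One channel sensed at unbounded length.* Let $c=(p,q)$ satisfy $c\not\preceq c$. Then $|w(c)|$ is unbounded on $\mathrm{Sens}(c)$. Hence it is unbounded for one endpoint $v\in\{p,q\}$, one test $\varphi\in\Phi_v$, one added tag $a$, and one product of regular languages. The pumping lemma gives words $x,y,z$ with $y\neq\varepsilon$, and fixed contents $w(e)$ for $e\ne c$, with the following property. For every $n$, if $c$ holds $xy^nz$, then adding $a$ at its far end changes $\varphi$.

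Following Minsky [13], we encode the counters $i,j$ of a two-counter machine by $s=2^i3^j$. A transition $\theta$ requires $\mu_\theta\mid s$ and replaces $s$ by $\lambda_\theta s/\mu_\theta$, for suitable $\lambda_\theta,\mu_\theta\in\{1,2,3\}$. A zero test has $\lambda_\theta=\mu_\theta=1$ and constrains $s$ modulo $6$. It is undecidable whether the machine, started with $s=1$, reaches its halting state, which we take to be non-initial.

A *block* of type $\theta$ and size $n\ge1$ is a sequence of messages with tags $xy^nza$ if $v=q$, and $axy^nz$ if $v=p$. The payloads record $\theta$ and the position of each message in $x$, $y$, $z$ or $a$. In particular, the message for $a$ delimits blocks. We take $N=5$, and the processes behave as follows.

- In every period, each channel $e\ne c$ is filled with $w(e)$ in slot 0 and emptied in slot 4.
- From the first period on, $p$ sends blocks without pause. A block takes $\mu_\theta n$ periods: $x$ is sent in the first, one copy of $y$ in each group of $\mu_\theta$ periods, and $z$ in the last. The types must form a path from the initial to the halting state. The first block must take one period, and the duration of each block must satisfy the constraint modulo 6 of its type.
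- From the first period on, $q$ receives blocks without pause in the same manner, taking $\lambda_\theta n$ periods per block.
- Transmissions on $c$ occur in slot 0 and receptions in slot 4, with one exception. If $v=q$, then $p$ sends $a$ in slot 2 of its last period for the block. If $v=p$, then $q$ receives $a$ in slot 2 of its first period for the block.
- If $v=q$, then $q$ watches slot 2 in its first period for each block. If $v=p$, then $p$ watches slot 2 in its last period for each block.

Once its blocks are finished, a process only serves the channels $e\ne c$, and may stop at the end of any period. The other processes do this from the start.

**Proposition 1.** *If a polyforest $\mathcal T$ has a channel with $c\not\preceq c$, then reachability is undecidable for communicating tick automata over $\mathcal T$.*

*From counter automata to tick automata.* Now let $\mathcal T$ be a polytree on which $\preceq$ is reflexive. A *probe* is a pair $\pi=(c,L)$, with $L\subseteq C\setminus\{c\}$, such that $c$ is timed, or some test senses $c$ at a valuation $w$ with $|w(d)|\ge k$ for all $d\in L$. For untimed $c$, we fix such a $w$, together with the test $\varphi$, its owner $v$ and the added tag $a$.

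Let $\mathcal C$ be a counter automaton with counters $(x_c)_{c\in C}$, whose instructions are increments, decrements and probes. In the *strict* reading, the probe $(c,L)$ requires $x_e=0$ for all $e\notin L$. In the *lax* reading, it only requires $x_c=0$.

Each process guesses a path of $\mathcal C$ from an initial to a final state, executes its instructions in turn, and stops. Reserve pairwise disjoint triples of slots $s_\pi-1,s_\pi,s_\pi+1$ in $\{3,\dots,N-2\}$, one for each probe used. An instruction $\iota$ is executed in one period, as follows.

- In slot 0, a *header* of $k$ messages with payload $\iota$ is sent on each outgoing channel. In slot 1, this header is received on each incoming channel.
- If $\iota$ probes a timed channel $c$, the header on $c$ must be received at age 1.
- If $\iota=\pi$ probes an untimed channel $c$, then in slot 2 the sender of each channel $e$ sends $w(e)$, with dummy payloads. If $v$ is the sender of $c$, it sends $a\,w(c)$ instead. Process $v$ watches slot $s_\pi$ with $\varphi$. In that slot, the other endpoint of $c$ sends $a$ if it is the sender, and receives $a$ if it is the receiver. The remaining messages of this instruction are received in slot $N-1$.

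Deleting $c$ splits the tree into a sender's side and a receiver's side. After an increment of $x_c$, the processes on the receiver's side idle for one additional period. After a decrement, those on the sender's side do so. Thus $x_c$ is the number of periods by which the receiver of $c$ trails its sender. Call the resulting system $\mathcal S$.

**Proposition 2.** *Let $\mathcal T$ be a polytree on which $\preceq$ is reflexive. If $\mathcal C$ has a run in the strict reading, then $\mathcal S$ has a run. If $\mathcal S$ has a run, then $\mathcal C$ has a run in the lax reading.*

## 4 Decidability of communicating timed automata

Let $\mathcal S$ be a system of communicating timed automata, possibly with awaits. We assume that its topology is a polyforest and that $\preceq$ is total on each component.

*Local time and bounded windows.* In the *local-time semantics*, each process $p$ has its own date $t_p$, initially 0. Each channel holds a *window* of at most $k+1$ messages, stamped with their dates of transmission. Every configuration must satisfy
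$$t_p\le t_q\quad\text{for all }(p,q)\in C.\tag{1}$$

Each move belongs to a single process $p$. A delay increases $t_p$ and the clocks of $p$, taking $t_p$ at most to $\lfloor t_p\rfloor+1$. Transmissions and receptions act on the windows, and the age of a message is the receiver's date minus the stamp. Guards, resets and internal actions are unchanged.

Let $u$ be the valuation formed by the windows. A test $\varphi\,{==}\,b$ of $p$ is enabled if there is a set $A$, either empty or equal to $Z(c)$ for a channel $c$ that $\varphi$ senses somewhere, such that:

- **(T1)** the two endpoints of each channel in $A$ have equal dates;
- **(T2)** $\varphi(w)=b$ for every $p$-extension $w$ of $u$ that agrees with $u$ on $A$.

We say that this move *synchronizes* the channels of $A$, which are incident to $p$ by (F2). A *local-time run* ends in final locations, with zero clocks, empty windows and all dates equal.

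*Awaits.* Fix disjoint complete deterministic automata for the languages of the awaits. A *ticket* on $c=(p,q)$ is a state of one of these automata together with a date, its *deadline*. Each transmission on $c$ advances the states of the tickets on $c$. While a ticket is present, $t_p$ may not exceed its deadline, and $c$ may not be synchronized. Tickets are of two kinds.

- An await of $q$ may always be taken. If the window has no prefix in $U$, it creates an *obligation*, with deadline $t_q$ and the state reached on the window. An obligation disappears when its state becomes accepting. Of two obligations in the same state, only the older is kept.
- A reception may create a *permit* for each await of $p$, with deadline $t_q$ and the state reached on the window before the message is removed. Permits may be discarded at any time, and at most one is kept per state. An await of $p$ is enabled if the window has a suffix in $U$, or if one of its permits is in an accepting state.

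No ticket may remain at the end of a run. The number of tickets is bounded by the number of states.

**Lemma 2 (Window Lemma).** *Under the assumptions of this section, $\mathcal S$ has a run if, and only if, it has a local-time run.*

*From timed automata to counter automata.* Let $K$ be the largest integer constant in $\mathcal S$, and write $\{t\}$ for the fractional part of $t$. The dates *owned* by $p$ are $t_p$, the dates of the last resets of its clocks, and the stamps in its outgoing windows. We simulate local-time runs with one counter
$$x_c=\lfloor t_q\rfloor-\lfloor t_p\rfloor$$
per channel $c=(p,q)$. The finite control stores:

- the locations, the messages in the windows, and the states of the tickets;
- the order, with ties, among $0$ and the fractional parts of all owned dates and deadlines;
- the number $\min(\lfloor t_p\rfloor-\lfloor s\rfloor,K+1)$ for each date $s$ owned by $p$.

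The comparison of $t-s$ with an integer at most $K$ is determined by $\min(\lfloor t\rfloor-\lfloor s\rfloor,K+1)$ and the order of $\{t\}$ and $\{s\}$. So the control evaluates all guards. An age constraint on $c$ additionally needs $\min(x_c,K+1)$, which is found by decrementing $x_c$, testing it for zero, and restoring it. Here $c$ is timed, so the tested set is $\{c\}=Z(c)$. Condition (T1) is an equality of fractional parts together with a zero test on $A$. Condition (T2) is a decidable property of $u$ and $A$, since $\varphi$ is regular.

A delay of $p$ either moves $\{t_p\}$ upwards in the stored order, or reaches the next integer. In the second case, $\{t_p\}$ becomes 0, the capped differences are updated, and $x_c$ is incremented for incoming and decremented for outgoing channels. Afterwards we check (1), which says that $\{t_p\}\le\{t_q\}$ or $x_c\ge1$. This needs no zero test.

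Deadlines need no zero test either. Each place for a ticket on $c$ has two more counters with $y+y'=x_c$. We increment $y'$ along with $x_c$, and decrement $y$ along with $x_c$. While the place is unused, units move freely between $y$ and $y'$. While it holds a deadline $\delta$, we have $y\le\lfloor\delta\rfloor-\lfloor t_p\rfloor$, with equality if all units were in $y$ when the ticket was created. We check that $\{t_p\}\le\{\delta\}$ or $y\ge1$. This implies $t_p\le\delta$, and is equivalent to it in the case of equality.

Every local-time move is thus simulated. Conversely, every simulated move can be carried out from every configuration matching the stored data, because $[0,1)$ is dense and has no greatest element.

Moves of different components commute, so we simulate the components one after the other. The counters $x_c$ of a finished component must be zero, and we add them to all later zero tests. By Lemma 1, the tested sets now form a single chain.

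It remains to compare the final dates of different components. The control compares their fractional parts. If there are several components, each records the integer part of the date of one of its processes in an untested counter, and a final loop decrements these counters together.

**Theorem 1.** *On polyforests where $\preceq$ is total on each component, reachability for communicating timed automata with awaits reduces, in elementary time, to reachability for counter automata whose tested sets form a chain. Without awaits, $|C|+|P|$ counters suffice.*

*Decidability and complexity results.* Counter automata whose tested sets form a chain are known as vector addition systems with nested zero tests. Their reachability problem is decidable [15]. It lies in the Ackermannian class $\mathbf F_\omega$, and is primitive recursive for each fixed number of counters [8, Theorem VI.4 and Corollary VI.5]. It is Ackermann-hard even without zero tests [7,12].

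**Theorem 2 (Decidability).** *For every topology $\mathcal T$, the following are equivalent.*

1. *Reachability is decidable for communicating timed automata over $\mathcal T$.*
2. *Reachability is decidable for communicating tick automata over $\mathcal T$.*
3. *$\mathcal T$ is a polyforest, and $\preceq$ is total on each of its components.*

*In this case, reachability remains decidable when arbitrary awaits are allowed.*

*Proof.* Theorem 1 shows that 3 implies 1, even with awaits. The encoding of ticks in Sec. 2 shows that 1 implies 2.

Assume 2. Then $\mathcal T$ is a polyforest, since all other topologies are undecidable without tests [6, Theorem 3]. By Proposition 1, $\preceq$ is reflexive. Suppose that two channels $c\neq d$ of one component are incomparable. Then $(c,\{d\})$ and $(d,\{c\})$ are probes. Take a two-counter automaton with counters $x_c,x_d$, and use these probes as its zero tests. All other counters stay zero, so the strict and lax readings coincide. Apply Proposition 2 to the component, and let the remaining processes just tick. This reduces the undecidable reachability problem of two-counter automata [13] to ours, a contradiction. ∎

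**Corollary 1 (Complexity).** *Consider topologies satisfying condition 3.*

1. *If the topology is part of the input, reachability is Ackermann-complete, in discrete and dense time, with or without awaits.*
2. *For each fixed topology, reachability without awaits is primitive recursive.*
3. *For each fixed polytree, consider tick automata without awaits and with age bounds in unary. Their reachability problem is polynomial-time equivalent to that of counter automata with counters $(x_c)_{c\in C}$ and zero tests on the sets $Z(c)$, for $c$ observed.*

*Remark 1.* Ages must be compared with constants only. In the construction for Proposition 1 with $v=q$, let $q$ reset a clock in slot 2 instead of watching that slot. On receiving the last message of the block, let it check that the age of the message equals this clock. This enforces the equalities $e_i=f_i$ of Appendix A.1, so reachability is undecidable with a single channel. The model of [5] admits such diagonal constraints, and they have to be excluded from its decidability claim. Our proofs do not use that claim.

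## 5 Conclusions and future work

For processes that branch on regular tests of their incident channels, decidability on polyforests is governed by a single computable relation on channels, in both discrete and dense time. The known bound of one testable channel per component is the special case in which distinct tested channels are never comparable.

Our lower bounds use both outcomes of a test, and this matters. Waiting until an abort is pending preserves decidability, whereas branching on the same condition does not. We leave open the classification of arbitrary one-sided regular conditions.

## A Proofs of Section 3

### A.1 Proof of Proposition 1

We show that the system has a run iff the machine halts.

Consider a run. Since $c$ ends empty, $p$ and $q$ handle the same sequence of $m$ blocks, with types $\theta_i$ and sizes $n_i$. Let $e_i$ be the last period of $p$ for block $i$, and $f_i$ the first period of $q$ for block $i$. Both sequences are strictly increasing.

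If $v=q$, slot 2 is watched in the periods $f_i$ and used only in the periods $e_i$. So $\{f_1,\dots,f_m\}\subseteq\{e_1,\dots,e_m\}$. If $v=p$, the roles are exchanged and the reverse inclusion holds. Both sets have $m$ elements, so in either case $e_i=f_i$ for all $i$.

Let $s_i=\mu_{\theta_i}n_i$ be the number of periods that $p$ spends on block $i$. Then $s_1=1$ and, for $i<m$,
$$s_{i+1}=e_{i+1}-e_i=f_{i+1}-f_i=\lambda_{\theta_i}n_i=\lambda_{\theta_i}s_i/\mu_{\theta_i}.$$
Process $p$ has checked the constraints modulo 6. Hence $\theta_1\cdots\theta_m$ is a halting computation.

Conversely, take a halting computation with values $s_i$, and choose $n_i=s_i/\mu_{\theta_i}$. Then $e_1=f_1$, and the same calculation gives $e_i=f_i$ for all $i$. So every message is sent before it is due to be received. At slot 1 of period $e_i$, all earlier blocks have been received and no later block has been started. In slots 1 and 3, channel $c$ therefore holds $xy^{n_i}z$, once with and once without $a$ at the far end. Every other channel $e$ holds $w(e)$. Thus all watches succeed. ∎

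### A.2 Proof of Proposition 2

Suppose that all processes execute the same instructions $\iota_1\cdots\iota_m$. Let $T_p(i)$ be the period in which $p$ starts $\iota_i$, and $T_p(m+1)$ the period at whose start it stops. For $c=(p,q)$, only the updates of $x_c$ make exactly one of $p,q$ idle. Hence
$$T_q(i)-T_p(i)=\text{the net effect of }\iota_1\cdots\iota_{i-1}\text{ on }x_c.\tag{2}$$

*From $\mathcal C$ to $\mathcal S$.* Let every process follow a strict run. By (2), a receiver never executes an instruction before the sender does. Within an instruction, each message is received in a later slot than it is sent. So all receptions are possible. All processes stop together, since the counters end at zero.

Consider a probe $(c,L)$. If $c$ is timed, the header has age 1 because $x_c=0$. Otherwise, the endpoints of each channel $e\notin L$ execute the probe in the same period. At the two evaluations, such a channel incident to $v$ holds exactly $w(e)$, except that $c$ has an additional $a$ at its far end in one of them.

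A channel $e\in L$ incident to $v$ holds $w(e)$, followed by later messages if $v$ is its receiver, or preceded by earlier messages if $v$ is its sender. Since $|w(e)|\ge k$ and $e\preceq e$, these messages do not affect $\varphi$, by (F1). So the watch succeeds.

*From $\mathcal S$ to $\mathcal C$.* Consider a run of $\mathcal S$. If the endpoints of a channel agree on their first $i-1$ instructions, then the receiver next reads the sender's $i$-th header. By induction, and since the channel ends empty, they execute the same sequence. By connectivity, so do all processes. The values (2) are nonnegative because headers are received after they are sent, and they end at zero because all processes stop together.

It remains to show that $x_c=0$ at every probe $\pi=(c,L)$. If $c$ is timed, the header has age $1+Nx_c$, so $x_c=0$.

Otherwise, the watch shows that both endpoints of $c=(p,q)$ execute an occurrence of $\pi$ in the same period, say $T_p(i)=T_q(j)$. The only change between the two evaluations is one tag at the far end of $c$. By (F1) and $c\preceq c$, channel $c$ has fewer than $k$ messages at one of them. By (2), $j\le i$. If $j<i$, the $k$ header messages of $\iota_i$ would be in $c$ at both evaluations. Hence $i=j$, and (2) gives $x_c=0$. ∎

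## B Proofs of Section 4

Both directions of the Window Lemma treat one channel at a time, and then use the following fact.

**Lemma 3.** *Assign a finite sequence of steps to each process of a polyforest, and assign to each channel an interleaving of the sequences of its endpoints. Then some interleaving of all the sequences restricts to the given one on every channel.*

*Proof.* Order the processes so that each has at most one earlier neighbour, and add them in this order. Insert the steps of a new process between those of that neighbour, as their channel prescribes. If there is no such neighbour, append them. ∎

### B.1 From local-time runs to runs

Take a local-time run $\rho$. Keep only its discrete moves, each with the date of its process.

Fix $c=(p,q)$. The moves that synchronize $c$ cut the other moves of $p$ and $q$ into *stretches*. Sort each stretch stably by date, putting $p$ before $q$ at equal dates, and leave the synchronizing moves in place. The resulting sequence respects the order of each process, and by (T1) it is sorted by date. Moreover:

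$(*)$ A move $s$ of $p$ precedes a move $s'$ of $q$ if it did so in $\rho$, or if both lie in the same stretch and the date of $s$ is at most that of $s'$.

The second case holds by construction. The first holds across stretches by construction, and within a stretch it follows from the second by (1).

Combine these sequences by Lemma 3, and sort the result stably by date. This preserves the sequence of each channel. Insert global delays, up to the common final date. We check that the outcome is a run.

By $(*)$, the $n$-th transmission on a channel precedes the $n$-th reception. Clock values and ages are differences of dates, and are unchanged.

By $(*)$ again, a move of the receiver is preceded by at least the transmissions that preceded it in $\rho$. A move of the sender is preceded by at most the receptions that preceded it in $\rho$. So the window is a prefix of the actual content at moves of the receiver, and a suffix at moves of the sender. At a move synchronizing the channel, the two are equal. Since a test ignores non-incident channels, (T2) gives it the required outcome.

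An await satisfied by the window is satisfied by the actual content. Suppose instead that an await $s'$ of $q$ creates an obligation. Let $s$ be the transmission that discharges it, or discharges an older obligation into which it was merged. A ticket with deadline at most the date of $s'$ is present from $s'$ to $s$. So $s$ lies in the same stretch and has no greater date. By $(*)$, $s$ precedes $s'$, and the content at $s'$ has a prefix in $U$.

Likewise, an await of $p$ that uses a permit precedes the reception that created the permit. The word read by the permit is then a suffix of the actual content. ∎

### B.2 From runs to local-time runs

Take a run $\rho$ and split its delays at integer dates. The *steps* of a process are its own rules and a copy of each delay.

Fix $c=(p,q)$. Order the steps of $p$ and $q$ as in $\rho$, with $q$'s copy of each delay before $p$'s. Below, *earlier* refers to this order. Schedule these steps as follows:

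> If the window holds $k+1$ messages, execute the next step of $q$. Otherwise, execute the earliest remaining step.

In the first case $q$ has a next step, since every message is eventually received. The window never exceeds $k+1$ messages. A reception always finds its message, because either the window is full or all earlier steps have been executed. The schedule has three further properties.

**(a)** *A step of $p$ is executed only after all earlier steps.* This is immediate, and it implies (1).

**(b)** *If the executed steps do not form a prefix of the order, the window holds at least $k$ messages.* We argue by induction. A step of $p$ does not shorten the window, and it extends a prefix to a prefix. A step of $q$ taken with a full window leaves at least $k$ messages. Any other step of $q$ is the earliest remaining one. By (a), no executed step is later than it, so it produces a prefix.

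**(c)** *When a rule of $q$ (of $p$) is executed, the window is a prefix (a suffix) of the content of $c$ just before this rule in $\rho$. If the window has fewer than $k$ messages, it equals this content, and $t_p=t_q$.* Indeed, by (a), at a rule of $q$ only earlier transmissions have been executed, and at a rule of $p$ all earlier receptions have been executed. If the window has fewer than $k$ messages, then by (b) exactly the earlier steps have been executed.

Combine the schedules of all channels by Lemma 3. Dates, guards, ages and the final configuration are as required. It remains to justify tests and awaits.

*Tests.* Let $p$ execute $\varphi\,{==}\,b$ with windows $u$, and let $w$ be the valuation at this rule in $\rho$. By (c), $w$ is a $p$-extension of $u$, up to channels that $\varphi$ ignores. Let $X$ be the set of channels that $\varphi$ senses at some $p$-extension of $u$. If $X=\emptyset$, then $\varphi$ is constant on these extensions, and $A=\emptyset$ works.

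Otherwise, by totality and Lemma 1, $X$ has a $\preceq$-greatest element $c$. Put $A=Z(c)$, so that $X\subseteq A$. Each $d\in A$ is incident to $p$ by (F2). By (F1), it has fewer than $k$ tags in an extension of $u$, and hence in $u$. So (c) gives (T1) and $u(d)=w(d)$. Adding tags outside $A$ never changes $\varphi$ on extensions of $u$. Therefore $\varphi$ is constant on the extensions that agree with $u$ on $A$. One of them is $w$, which proves (T2).

*Awaits.* By the above, a channel is synchronized only when its window has fewer than $k$ messages. By (b), it is thus enough that tickets respect their deadlines and are present only when the executed steps do not form a prefix.

Suppose that an await $s'$ of $q$ creates an obligation. The shortest prefix in $U$ of the actual content is completed by a transmission $s$ that is earlier than $s'$ but not yet executed. This transmission discharges the obligation. Until then the executed steps are not a prefix, and $t_p$ is at most the date of $s'$.

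Create permits at each reception $r$, and keep them only while some step of $p$ earlier than $r$ remains. Of two permits in the same state, keep the younger. Both requirements hold as before. Now let an await of $p$ be witnessed in $\rho$ by a suffix longer than the window. The first message of this suffix was removed by a reception that has been executed but is later than the await. Its permit, or a younger one in the same state, is still present, and this state is accepting. ∎

### B.3 Complexity

We prove Corollary 1. The upper bounds in items 1 and 2 follow from Theorem 1 and [8]. For hardness, apply Proposition 2 to counter automata without zero tests, on a polytree without tests or timed channels, and use [7,12].

For item 3, the automaton of Theorem 1 has only the counters $x_c$ and the stated zero tests. The topology and $k$ are fixed, each process has one clock, and $K$ is given in unary. So this automaton can be built in polynomial time.

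For the converse, we first show that $(c,C\setminus Z(c))$ is a probe for each observed $c$. This is clear if $c$ is timed or $Z(c)=C$. Otherwise, let $d$ be $\preceq$-least in $C\setminus Z(c)$. Some test senses $c$ while $d$ has at least $k$ tags. Every other $e\notin Z(c)$ satisfies $d\preceq e$. By (F1), it can be lengthened to $k$ tags without changing either outcome of the test.

Next, every $e\in Z(c)\setminus\{c\}$ is observed. Indeed, $c$ is then untimed, so some test senses it. Adding $k$ tags at the far end of $e$ stops this test from sensing $c$, so one of these additions changes its outcome.

We may therefore replace a zero test on $Z(c)$ by the sequence of probes $(e,C\setminus Z(e))$ for $e\in Z(c)$. Since $e\in Z(e)\subseteq Z(c)$, this sequence tests exactly $Z(c)$ in both readings. Proposition 2 gives the reduction, which is polynomial for a fixed topology. ∎
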